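# The Trade-off between Grasps and Travel in Partially Labeled Tabletop Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manipulator with overhand grasps must rearrange $n$ objects of $k$ types whose start and goal poses may overlap. It pays for every grasp and for the distance it travels. Ignoring the overlaps gives a lower bound of $n$ grasps and a distance determined by $k+1$ assignment problems. This paper studies how closely both bounds can be approached at once. Suppose that $O(n)$ pairs of poses overlap, as is always the case for discs, and that a work area of side $D$ contains enough external buffers. For every integer $1\le r\le(n/k)^{1/4}$, some plan uses $O(r\sqrt{kn})$ extra grasps and $O(Dn/r)$ extra travel. For $k\ge13$ and $r$ up to a constant fraction of this limit, the trade-off is optimal, even for congruent discs. If crossing the work area costs no more than a grasp and a release, the optimal total cost can therefore be estimated in polynomial time within a factor $1+O((k/n)^{1/4})$. A plan can be computed with an additional factor $\sqrt{\log(2+n/k)}$ in the error. When $k=\Theta(n^\delta)$ for a fixed $0<\delta<1$, improving the error $(k/n)^{1/4}$ by more than a constant factor is NP-hard.

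## I. Introduction

Packaging and kitting stations often handle many items that belong to a few product types. Items of one type are interchangeable, and in a crowded station the target pose of one item is often covered by another. The time needed to finish a job depends on how often the robot grasps and on how far its end-effector moves.

Han, Stiffler, Krontiris, Bekris and Yu [1] formalized this task as Tabletop Object Rearrangement with Overhand grasps (TORO). They related travel to the traveling salesperson problem and grasps to the feedback vertex set problem. For overlapping poses, their pipeline minimizes grasps first and then minimizes travel with an integer program. This leaves open how well the total cost can be approximated, and how much of one term must be given up to reduce the other.

This paper addresses both questions for $n$ objects of $k$ types. The summary below assumes $O(n)$ overlapping pairs of poses and enough external buffers in a square work area of side $D$.

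1. *The trade-off.* For $1\le r\le(n/k)^{1/4}$, spending $O(r\sqrt{kn})$ extra grasps brings the travel within $O(Dn/r)$ of an assignment lower bound (Theorem V.1). This is optimal when $k\ge13$ and $n\ge Ckr^4$ for a constant $C$ (Theorem IV.1).
2. *Approximation.* If crossing the work area costs at most one grasp and release, the lower bound is within a factor $1+O((k/n)^{1/4})$ of the optimal total cost. A polynomial-time planner achieves ratio $1+o(1)$ whenever $k=o(n)$ (Corollary V.1).
3. *Hardness.* For $k=\Theta(n^\delta)$ with fixed $0<\delta<1$, the order $(k/n)^{1/4}$ cannot be improved unless P = NP. The problem also remains APX-hard for $k\le\varepsilon n$, for every fixed $\varepsilon>0$ (Theorem IV.2).

The fourth root comes from the interaction of the two terms. Fix $k\ge13$ and let a crossing cost as much as a grasp and release. Grasps alone can be brought within $O(\sqrt n)$ of their lower bound. Without overlaps, the same is true of travel. Together, they exceed the lower bound by $\Theta(n^{3/4})$ in the worst case. Moreover, minimizing grasps first can lose a constant factor, even when a grasp is far more expensive than a crossing (Corollary V.2).

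Section II reviews related work and Section III defines the problem. Section IV proves the lower bounds, and Section V gives the matching upper bounds and the planner. Section VI lists the remaining gaps.

## II. Contribution Relative to Prior Work

*Minimizing grasps* has been studied in the lifting model of Bereg and Dumitrescu [2]. They showed that unlabeled congruent discs need $n+O(n^{2/3})$ moves and sometimes $n+\Omega(\sqrt n)$. Gao, Feng, Huang and Yu [3] used planar separators to show that $O(\sqrt n)$ buffers suffice. This corresponds to the case $k=r=1$ of Theorem V.1. Neither bound controls travel. Yu [4] treats both terms for partially labeled items, but on a lattice and with a swap primitive.

*Pickup and delivery* models the case without overlaps. Assignment lower bounds and Euler tours underlie the approximations for the stacker crane problem [5] and the swapping problem [6]. Treleaven, Pavone and Frazzoli [7] proved that splicing the subtours of an assignment is asymptotically optimal for random instances. The present planner applies these ideas within rounds that are free of dependencies.

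*Separators* of size $O(\sqrt m)$ exist in planar graphs with $m$ edges [8]. The extension to string graphs was put forward by Lee [9], and a repaired, algorithmic version is due to Davies, Rzążewski, Spalding-Jamieson and Walczak [10]. Bisecting a decomposition tree as a necklace is an idea from VLSI layout [11], and the sphere parametrization of necklace cuts appears in [12]. Section V adds control over the peak demand of each type. Its existence proof chooses all bisections at once, following Guth [13] and using the theorem of Blagojević, Dimitrijević Blagojević and Ziegler [14]. Its algorithm uses iterated rounding [15] with repeated refinement, as in [16]. The layout in Section IV is an H-tree with growing capacities, in the spirit of fat-trees [17].

## III. Problem Statement

### A. Rearrangement with $k$ Types

There are $n$ objects, each an upright cylinder whose footprint has connected interior. Two poses *overlap* if the interiors of their footprints meet. The start arrangement $S$ and the goal arrangement $G$ each consist of $n$ pairwise non-overlapping poses. Every pose has one of $k\le n$ types, and each type has equally many starts and goals. Objects of one type are identical. No object starts at a goal of its own type.

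**Problem 1 ($k$-TORO).** Find a sequence $\mathcal A$ of collision-free pick-and-place actions after which every goal holds an object of its type.

The *overlap graph* $H$ has vertex set $V=S\cup G$ and an edge for each overlapping pair. It is part of the input, and $m$ denotes its number of edges.

**Remark 1.** For discs of arbitrary radii, $H$ is planar [2]. More generally, $m=O(n)$ for convex footprints with bounded ratio of diameter to width. By an area argument, such a pose overlaps $O(1)$ poses of at least its own diameter.

### B. Optimization Criteria

Distances are measured between grasp points. The end-effector starts at $s_M$ and ends at $g_M$. If it travels a total distance $d(\mathcal A)$, the cost defined in [1] is
$$c(\mathcal A)=|\mathcal A|(c_g+c_r)+c_m\,d(\mathcal A),$$
where $c_g$, $c_r$ and $c_m$ are the costs of a grasp, a release and a unit of travel.

Let $L$ be the minimum length of a type-preserving perfect matching between $S$ and $G$. Let $E$ be the minimum length of a perfect matching between $G\cup\{s_M\}$ and $S\cup\{g_M\}$, ignoring types.

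**Observation III.1.** *Every plan has at least $n$ actions, travels at least $L$ while loaded, and travels at least $E$ while empty.*

The first two claims are immediate. The empty moves match $s_M$ and the release points to $g_M$ and the grasp points. Every temporary placement occurs on both sides of this matching and can be shortcut.

Define the *extra grasps* $X=|\mathcal A|-n$ and the *excess travel* $T=d(\mathcal A)-L-E$. Both are nonnegative, and
$$c(\mathcal A)=c_0+(c_g+c_r)X+c_mT,\qquad c_0=n(c_g+c_r)+c_m(L+E).\tag{1}$$
The bound $c_0$ is computed from $k+1$ assignment problems. Without overlaps, splicing the subtours of the two matchings along a tour through all poses gives $X=0$ and $T=O(D\sqrt n)$, with $D$ as below.

### C. Object Buffer Locations

All poses, both rest positions and sufficiently many external buffers lie in a square of side $D$, the *work area*. The upper bounds use only these buffers. The lower bounds allow temporary placements anywhere. The results are expressed through
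$$\rho=\frac{\sqrt{k(n+m)}}{n},\qquad \theta=\frac{c_mD}{c_g+c_r}.$$
When $m=O(n)$, one has $\rho=\Theta(\sqrt{k/n})$. The condition $\theta\le1$ expresses the assumption of [1] that grasping dominates the cost.

## IV. Lower Bounds and Hardness of $k$-TORO

Fix a plan and a moment between actions. A start is *vacated* if its original occupant has been moved. A goal is *filled* if the object that ends there has made its last move.

**Observation IV.1.** *A filled goal overlaps only vacated starts. For $S'\subseteq S$ and $G'\subseteq G$, the number of vacated starts in $S'$ exceeds the number of filled goals in $G'$ by at most the number of objects from $S'$ that move more than once or end outside $G'$.*

Both lower bounds use a *gate*. This is a group of objects that cannot release its exit before its entrance is nearly filled, unless the plan pays in grasps or in travel.

### A. Crossbars

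Use discs of diameter 1. A start at lattice position $(i,j)$ is centered at $(i,j)$, and a goal at that position is centered at $(i+\frac12,j+\frac12)$. This goal overlaps exactly those starts that are present at $(i,j)$, $(i+1,j)$, $(i,j+1)$ and $(i+1,j+1)$.

A *crossbar* of order $p$ has the following parts.

- For each $j\in\{2,4,\dots,2p\}$ there is a *row* of cells $(i,j)$ with $1\le i\le3p$. The row has $p$ *inputs*, which are starts at $(i,j+1)$ for $2p<i\le3p$.
- For each $i\in\{2,4,\dots,2p\}$ there is a *column* of cells $(i,j)$ with $-p<j\le2p$. The column has $p$ *outputs*, which are goals at $(i-1,j)$ for $-p<j\le0$.
- Every cell holds one start and one goal of a *filler* type.

A cell is *open* if its start is vacated and its goal is not filled.

**Lemma IV.1.** *Suppose that a fraction $a$ of the inputs is vacated, a fraction $b$ of the outputs is filled, and $\beta$ cells are open. Then $\min(b,1-a)\le\beta/p$. Once all inputs are vacated, the outputs can be cleared by moving each filler once, to the goal of its own cell.*

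*Proof.* If $b>\beta/p$, some column without open cells has a filled output. The start next to this output is vacated. The goal of that cell is therefore filled, so the next start up the column is vacated. By induction, the goal of every cell where this column meets a row is filled. The same induction runs rightwards along each row without open cells and shows that all its inputs are vacated. Hence $a\ge1-\beta/p$.

For the second claim, move the fillers in decreasing order of $i+j$. ∎

### B. Gates

A gate has parameters $R=2^h\ge2$ and an integer $p\ge R$. For $0\le t\le2h$, put
$$d_t=2^{\lfloor t/3\rfloor},\qquad \mu_t=p^2\,2^t/d_t .$$
Then $d_t\le p$ and $\mu_t/\mu_{t-1}\in\{1,2\}$.

*1) Wires.* Let the interval $J_0$ be a single *gap* of length $2d_0$. Let $J_i$ consist of two copies of $J_{i-1}$ separated by a gap of length $2d_{2i}$. Its length is $\sum_{j\le i}2^{i-j+1}d_{2j}=\Theta(2^i)$. In the square $J_h\times J_h$, a product of two copies of $J_i$ is a *block of order $i$*.

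A vertical wire of *height* $2h$ runs from the midpoint of the top side, called the *root*, to the center of the square. From the center of each block of order $i\ge1$, two horizontal wires of height $2i-1$ run to the abscissae of the centers of its four sub-blocks. From the end of each, two vertical wires of height $2i-2$ run to those centers.

The wires form a binary tree with $R^2$ leaves. There are $R^2/2^t$ wires of height $t$. Each has $2^t$ leaves beyond it and length between $d_t$ and $O(2^{t/2})$.

A wire of height $t$ lies on the midline of a gap of length at least $2d_t$. Parallel wires of heights $t,t'$ on different lines are therefore at least $d_t+d_{t'}$ apart. Wires on one line have the same height, the same length and disjoint interiors.

*2) Links.* Cut each wire of height $t$ into the fewest equal *links* of length at most $d_t$. A link $e$ then has length $\lambda_e\in[d_t/2,d_t]$. Number the links on each line consecutively. The *class* of a link consists of its direction, horizontal or vertical, and its number modulo 3. Distinct links of one class satisfy
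$$\operatorname{dist}(e,e')\ge\lambda_e+\lambda_{e'}.\tag{2}$$

*3) Objects.* Each link of height $t$ carries two *batches* of $\mu_t$ objects. The *forward* batch has its goals at the end nearer to the root in the tree, and its starts at the other end. The *backward* batch is placed the opposite way. The type of a batch is determined by its class and by whether it is forward or backward. With one filler type, a gate has 13 types.

Consider a point where a link $e$ is followed by one or two links. The poses there are grouped into clusters.

- A forward cluster contains one forward goal of each following link and an equal share of the forward starts of $e$.
- A backward cluster contains one backward start of each following link and an equal share of the backward goals of $e$.

Each share has size 1 or 2. Within a cluster every start overlaps every goal, which is realized by starts among $(\pm\frac12,0)$ and goals among $(0,\pm\frac12)$.

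Every leaf holds a crossbar of order $p$. Its inputs are the $p^2$ forward starts of the last link, and its outputs are the $p^2$ backward goals of that link.

At the root, the forward goals form the *entrance* and the backward starts form the *exit*. Each has $\mu=\mu_{2h}$ poses, and $\mu$ is even and at least $R^2p$. Let $\mathrm{In}$ be the filled fraction of the entrance and $\mathrm{Out}$ the vacated fraction of the exit.

The batches of height $t$ contain $O(R^2p^2\,2^{t/2}/d_t^2)=O(R^2p^2\,2^{-t/6})$ objects. A gate therefore has $\Theta(R^2p^2)$ objects and $O(R^2)$ links.

*4) Several gates.* All gates of an instance use the same layout but disjoint sets of types. The discs are scaled down so that distinct clusters and crossbars are disjoint and every pose lies within $1/(4n)$ of its nominal point. A unit margin holds the buffers and rest positions, so $D=\Theta(R)$.

A *stray* is an object that starts in one batch and ends in another. For a plan and a gate $\Gamma$, let $x_\Gamma$ count the objects of $\Gamma$ that move more than once. Let $y_\Gamma$ be the sum, over the strays of $\Gamma$, of the length of the link where they start. Let $M$ be the sum, over all batches of the instance, of batch size times link length.

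**Lemma IV.2.** *The loaded travel of every plan is at least $M+\sum_\Gamma y_\Gamma-\frac12$. At every moment, every gate satisfies*
$$\min(\mathrm{Out},\,1-\mathrm{In})\le\Delta_\Gamma:=\frac{x_\Gamma}{R^2p}+\frac{2y_\Gamma}{R^2p^2}.\tag{3}$$

*Proof.* An object that stays in its batch on link $e$ travels at least $\lambda_e-1/(2n)$. By (2), a stray from $e$ to $e'$ travels at least $\lambda_e+\lambda_{e'}-1/(2n)$. Each batch receives as many strays as it loses. Summing gives the first claim.

Define the *defect* of a batch as the fraction of its objects that are strays or move more than once. By Observation IV.1, its vacated fraction is at most its filled fraction plus its defect. Where the goals of one batch share clusters with the starts of another, the filled fraction of the first is at most the vacated fraction of the second.

Fix a leaf, with $a,b,\beta$ as in Lemma IV.1. Chaining these inequalities along its path gives
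$$a\le \mathrm{In}+\sum\text{forward defects},\qquad \mathrm{Out}\le b+\sum\text{backward defects}.$$
Hence $\min(\mathrm{Out},1-\mathrm{In})$ is at most $\beta/p$ plus the sum of all defects on the path.

Now average over the $R^2$ leaves. The total number of open cells equals the number of vacated filler starts minus the number of filled filler goals. It is at most the number of fillers that move more than once, so each such filler accounts for at most $1/(R^2p)$. An object counted in a defect at height $t$ contributes
$$\frac{2^t}{R^2\mu_t}=\frac{d_t}{R^2p^2}.$$
This is at most $1/(R^2p)$, and also at most $2\lambda_e/(R^2p^2)$. Use the first bound for objects that move more than once and the second for strays. ∎

### C. The Trade-off Is Unavoidable

**Theorem IV.1.** *There are constants $c,C>0$ with the following property. For all integers $k\ge13$, $r\ge1$ and $n\ge Ckr^4$, there is an instance with between $cn$ and $n$ congruent discs of at most $k$ types in which every plan has*
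$$X\ge c\,r\sqrt{kn}\qquad\text{or}\qquad T\ge c\,Dn/r .$$

*Proof.* Take $g=\lfloor k/13\rfloor$ gates, with $R$ the power of two in $[2r,4r)$. Choose $p$ as large as possible subject to using at most $n$ objects. Then $gR^2p^2=\Theta(n)$, and $p\ge R$ if $C$ is large. In each gate, arrange the exit starts and entrance goals in overlapping pairs, so that $\mathrm{In}\le\mathrm{Out}$ at all times.

Each gate passes through a moment with $\mathrm{In}=\frac12$. By (3), $\Delta_\Gamma\ge\frac12$. Matching every batch and every cell to itself shows $L\le M+\frac12$. Lemma IV.2 and Observation III.1 then give $T\ge\sum y_\Gamma-1$. Since $X\ge\sum x_\Gamma$,
$$\frac{X}{R^2p}+\frac{2(T+1)}{R^2p^2}\ge\frac g2 .$$
As $R^2p^2\ge16$, either $X\ge gR^2p/8$ or $T\ge gR^2p^2/8$. These quantities are $\Theta(r\sqrt{kn})$ and $\Theta(Dn/r)$, respectively. ∎

### D. Hardness of Approximation

**Theorem IV.2.** *There is a constant $c>0$ such that, for every fixed rational $\theta\in(0,1]$, it is NP-hard to approximate the optimal cost for congruent discs within a factor*
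$$1+c\sqrt\theta\,(k/n)^{1/4}.$$
*This holds for instances with $k=\Theta(n^\delta)$, for any fixed $\delta\in(0,1)$. It also holds for instances with $k=\Theta(n)$ and $k\le\varepsilon n$, for any fixed $\varepsilon>0$.*

*Proof.* Consider formulas with $\nu$ variables in which every clause has three distinct variables and every variable occurs in five clauses. It is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a fixed positive fraction of the clauses [18].

*Construction.* Let $R$ be a sufficiently large power of two, at most polynomial in $\nu$. Set $p=\lceil R/\theta\rceil$, $c_g+c_r=1$ and $c_m=\theta/D$. Then $c_m=\Theta(1/p)$.

Introduce *signal types* $\mathrm{val}(v)$ and $\mathrm{done}(v)$ for each variable $v$, and $\mathrm{sat}(Q)$ for each clause $Q$. A *bundle* is a set of $\mu$ poses of one signal type, located at the root. Gates have input bundles of starts and output bundles of goals, as follows.

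| Gate | Input bundles | Output bundles |
|---|---|---|
| each literal of $v$ | one $\mathrm{val}(v)$ | one $\mathrm{sat}(Q)$ per clause $Q$ containing it |
| clause $Q$ | one $\mathrm{sat}(Q)$ | one $\mathrm{done}(v)$ per variable $v$ of $Q$ |
| reset of $v$ | five $\mathrm{done}(v)$ | one $\mathrm{val}(v)$ |

The entrance goals and input starts form disjoint stars, in which one goal overlaps one start of each input bundle. Likewise, each exit start overlaps its own goal in each output bundle. The stars have at most five leaves, so congruent discs realize them, with the leaves near a regular pentagon of circumradius $0.9$ diameters.

Add one goal bundle of each type $\mathrm{val}(v)$ and two start bundles of each type $\mathrm{sat}(Q)$, all overlapping nothing. Every type now has equally many starts and goals.

Finally, give every batch a *return batch* of the same size, which moves the opposite way on the same link and overlaps nothing. Return batches use 12 new types per gate, assigned by the same rule. They are included in $M$, and Lemma IV.2 remains valid.

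The instance has polynomial size, with $k=\Theta(\nu)$ and $n=\Theta(\nu R^2p^2)$. Put $B=n+c_mM\le2n$.

*Satisfiable formulas.* To *run* a gate, first move its input bundles to cleared, unfilled goal bundles. Then move its forward batches from the root outwards, its fillers as in Lemma IV.1, and its backward batches from the leaves inwards. This clears its output bundles.

Run the gates of the true literals, then the clause gates, then the resets, then the gates of the false literals. At each step the required goal bundles are available. Finish with the remaining $\mathrm{sat}$ bundles. Every object moves once.

Alternate the objects of each batch with those of its return batch. Apart from a total distance of at most 1 caused by the size of the clusters, empty travel is then needed only $O(R^2)$ times per gate. The cost is at most $B+O(\nu R^2)$.

*Formulas far from satisfiable.* Fix any plan and put $\alpha=1/10$. Call a gate *sound* if $\Delta_\Gamma\le\alpha$. Call a signal type *sound* if at most $\alpha\mu$ of its objects move more than once. For such a type, measured in bundles, the vacated starts never exceed the filled goals by more than $\alpha$.

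A gate *fires* at the first moment when $\mathrm{Out}>\alpha$. All gates fire, at distinct moments. Before a gate fires, at most a fraction $\alpha$ of each of its output bundles is filled. Once a sound gate has fired, (3) shows that at least a fraction $1-\alpha$ of each of its input bundles is vacated.

For each variable, declare true the literal whose gate fires first. Call a variable *good* if its two signal types and three gates are sound. Call a clause *good* if its signal type and gate are sound.

- When the second literal gate of a good variable fires, its reset has already fired. Otherwise $2(1-\alpha)-(1+\alpha)\le\alpha$, which is false.
- When this reset fires, all five clause gates of the variable have fired. Otherwise $5(1-\alpha)-(4+\alpha)\le\alpha$, which is false.
- When the gate of a good clause fires, one of its literal gates has fired. Otherwise $(1-\alpha)-3\alpha\le\alpha$, which is false.

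Consider a good clause whose variables are good. By the first two items, the literal in the third item fires before its negation. The clause is therefore satisfied.

It follows that $\Omega(\nu)$ gates or signal types are unsound. Since $\mu\ge R^2p$,
$$X+\frac2p\sum_\Gamma y_\Gamma=\Omega(\nu R^2p).$$
By Lemma IV.2 and $c_m=\Theta(1/p)$, the cost is at least $B+\Omega(\nu R^2p)$.

For large $R$ the two cases differ by a factor $1+\Omega(1/p)$, and
$$1/p=\Theta\big(\sqrt{\theta/(Rp)}\big)=\Theta\big(\sqrt\theta\,(k/n)^{1/4}\big).$$
Taking $R=\Theta(\nu^{(1/\delta-1)/4})$ gives $k=\Theta(n^\delta)$. Taking $R$ to be a large constant gives the last claim. ∎

## V. Algorithmic Solutions for $k$-TORO

**Theorem V.1.** *For every instance of Section III and every integer $r\ge1$, there is a plan with*
$$X=O(r\rho n),\qquad T=O\big(Dn(1/r+r\rho)\big).$$
*A plan satisfying these bounds with $\hat\rho=\rho\log(2+1/\rho)$ in place of $\rho$ can be computed in polynomial time.*

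For $m=O(n)$ and $r\le(n/k)^{1/4}$, the first pair of bounds reads $X=O(r\sqrt{kn})$ and $T=O(Dn/r)$. This matches Theorem IV.1.

The plan consists of rounds. Each round is nearly a scaled copy of the whole instance, and its moves can be made in any order.

### A. Separators of the Overlap Graph

The following result is used [10]. For every fixed graph $F$, a graph with $m'$ edges and no induced minor $F$ has a set of $O(\sqrt{m'})$ vertices whose removal leaves components with at most two thirds of the vertices. Such a set can be found in polynomial time. This is the only step of the planner that may use randomness. For discs, the deterministic planar separator algorithm [8] suffices.

Since the footprints have connected interiors, $H$ is a string graph. It therefore excludes the 1-subdivision of $K_5$ as an induced minor. Adding pendant vertices preserves this property, because the excluded graph has minimum degree 2.

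Put $w(v)=1+\deg v$ and $W=w(V)=2n+2m$. Given $Y\subseteq V$, attach $w(v)-1$ pendant vertices to each vertex of $H[Y]$ and take a separator. Replace any pendant vertex in it by its neighbor. This yields a set $Z(Y)\subseteq Y$ of size $O(\sqrt{w(Y)})$ such that every component of $H[Y]-Z(Y)$ has weight at most $\frac23w(Y)$. For a single vertex, take $Z(Y)=Y$.

Starting from $V$ and taking these components as children gives a tree of *regions*. Every vertex $v$ lies in $Z(Y)$ for exactly one region, denoted $I(v)$. If $u$ and $v$ are adjacent, then $u\in I(v)$ or $v\in I(u)$. No edge joins two disjoint regions. Let $U(\xi)=\{v:w(I(v))>\xi\}$.

**Lemma V.1.** *(a) $|U(\xi)|=O(W/\sqrt\xi)$. (b) For any $d$ vertices, the number of $v$ such that $I(v)$ contains one of them is $O(\sqrt{dW})$.*

*Proof.* Regions with weight in $(\zeta,\frac32\zeta]$ are disjoint, so their separators have $O(W/\sqrt\zeta)$ vertices in total. Summing over $\zeta=(3/2)^i\xi$ proves (a).

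The regions of weight at most $\xi$ that contain a given vertex form a chain with geometrically decreasing weights. They contribute $O(\sqrt\xi)$ separator vertices. Taking $\xi=W/d$ and applying (a) proves (b). ∎

**Lemma V.2.** *Let $f_1,\dots,f_K$ be nonnegative rational weights on a set $C\subseteq V\setminus U(\xi)$. In polynomial time, $C$ can be partitioned into $C_0$, $C_1$ and $P$ so that no edge joins $C_0$ to $C_1$, both $f_i(C_0)$ and $f_i(C_1)$ are at most $f_i(C)/2$ for all $i$, and $|P|=O(K\sqrt\xi)$.*

*Proof.* The maximal regions of weight at most $\xi$ cover $C$. Make them the current regions and give each the value $\frac12$. Every vertex of $C$ takes the value $z(v)$ of its region. Repeat the following two steps, which preserve $\sum_vz(v)f_i(v)=f_i(C)/2$.

First, keep all integral values fixed and move the fractional values of the current regions to a vertex of the polytope defined by the $K$ equations and $0\le z\le1$. At most $K$ of them stay fractional. Second, for each fractional region $Y$, put $Z(Y)\cap C$ into $P$ with its value frozen. Replace $Y$ by its children, which inherit its value.

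In iteration $i=0,1,\dots$, fractional regions have weight at most $(2/3)^i\xi$. The process therefore ends after $O(\log W)$ iterations, with $|P|=O(K\sqrt\xi)$. Take $C_0$ and $C_1$ to be the vertices of value 0 and 1. ∎

### B. Halving Trees

Color $V$ with at most $\kappa$ colors, with classes $V_c$. Put $\Lambda=\sqrt{\kappa W}$ and assume $\Lambda<2n$. In this section and the Appendix, let $h$ be the least integer with $2^h\Lambda\ge2n$, and put $q=2^h$. Then
$$2n/q\le\Lambda,\qquad \kappa q\le2\Lambda.\tag{4}$$

A *halving tree* assigns to each vertex a binary string of length at most $h$, its *home*, subject to two conditions.

- **(H1)** Of the homes of two adjacent vertices, one is a prefix of the other.
- **(H2)** For each string $\sigma$ and color $c$, at most $2^{-|\sigma|}|V_c|$ vertices of color $c$ have a home beginning with $\sigma$.

View the strings as nodes of a binary tree with $q$ leaves. The *load* of a color is the largest number of its vertices whose homes lie on one root-to-leaf path. Different colors may attain their loads on different paths.

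**Lemma V.3.** *There is a halving tree whose loads sum to $O(\Lambda)$. One whose loads sum to $O(h\Lambda)$ can be computed in polynomial time.*

*Proof.* The first claim is proved in the Appendix. For the second, put $\xi_j=W/(\kappa4^j)$. The *level* of $v$ is the least $j<h$ with $v\in U(\xi_j)$, or $h$ if there is none. Let $\varphi(v)=2^{-\mathrm{level}(v)}$. Lemma V.1 gives $|U(\xi_j)|=O(2^j\Lambda)$, so $\varphi(V)=O(h\Lambda)$ by (4).

The root receives $V$. A node at depth $j$ receives a set $C$ of vertices of level at least $j$ and becomes the home of those of level exactly $j$. If $j<h$, it applies Lemma V.2 to the rest, with threshold $\xi_j$ and $2\kappa$ weights: the indicator of each color, and $\varphi$ restricted to each color. It also becomes the home of $P$, and passes $C_0$ and $C_1$ to its children. Conditions (H1) and (H2) follow.

All sets $P$ together have size $\sum_{j<h}2^j\,O(\kappa\sqrt{\xi_j})=O(h\Lambda)$. To count the other vertices, fix a color $c$ and a path. Let $\Phi_j=2^j\varphi(C\cap V_c)$ at its node of depth $j$. If this node houses $a_j$ vertices of color $c$ and level $j$, then $\Phi_{j+1}\le\Phi_j-a_j$ for $j<h$, and $\Phi_h=a_h$. Hence $\sum_ja_j\le\varphi(V_c)$. Summing over the colors finishes the proof. ∎

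### C. The Planner

> **Algorithm 1: ToroRounds**
> **Input:** an instance and a resolution $r$. **Output:** a plan.
> 1. Split the types into subtypes using an $r\times r$ grid.
> 2. Build a halving tree for the starts and goals of the subtypes.
> 3. Derive $q$ rounds of direct moves, and send all other objects to buffers.
> 4. Execute each round along an Euler tour.
> 5. Move the buffered objects to the remaining goals.

*Proof of Theorem V.1.* Put $\kappa=4kr^2$, so that $\Lambda=\sqrt8\,r\rho n$. If $\Lambda\ge2n$, buffering every object meets the bounds. Assume $\Lambda<2n$.

*1) Subtypes.* Divide the work area into $r\times r$ equal squares and round every pose to the center of its square. For each type, solve the transportation problem from its rounded starts to its rounded goals. An optimal basic solution is integral and uses at most $2r^2$ pairs of centers. Split the starts and goals of the type accordingly.

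Subtype $j$ has $n_j$ starts near a center $a_j$ and $n_j$ goals near a center $b_j$, and
$$\sum_jn_j\|a_j-b_j\|\le L+O(Dn/r).\tag{5}$$
Give each subtype one color for its starts and one for its goals, and apply Lemma V.3. Let $e_j$ be the larger of the two loads of subtype $j$.

*2) Rounds.* Number the leaves $1,\dots,q$ from left to right. For a start $s$, let $t(s)$ be the first leaf below its home. For a goal $g$, let $t(g)$ be the last leaf below its home. By (H1), $t(s)\le t(g)$ whenever $s$ overlaps $g$.

A start with $t(s)\le u$ has its home on the path to leaf $u$ or in a subtree to the left of that path. The symmetric statement holds for goals. By (H2), within subtype $j$,
$$\#\{s:t(s)\le u\}\le\frac{un_j}{q}+e_j,\qquad \#\{g:t(g)\ge u\}\le\frac{(q-u)n_j}{q}+e_j.\tag{6}$$

Sort the starts and the goals of subtype $j$ by $t$. For each index $i$ with $e_j<i\le n_j-e_j$, move the object at start number $i+e_j$ to goal number $i-e_j$ in round $\lceil qi/n_j\rceil$. At most $2e_j$ objects remain. They go to buffers before round 1 and to the remaining goals after round $q$. Thus $X\le2\sum_je_j$.

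If $s$ is start number $i+e_j$, then (6) gives $i\le t(s)n_j/q$. So $s$ is vacated by round $t(s)$. If $g$ is goal number $i-e_j$, then (6) gives
$$n_j-i+e_j+1\le(q-t(g))\,n_j/q+e_j,$$
and hence $i>t(g)n_j/q$. So $g$ is filled after round $t(g)$. Every start overlapping $g$ has been vacated before the round in which $g$ is filled. Any order within a round is therefore collision-free.

*3) Travel.* Actions involving buffers add $O(DX)$ travel. By (5), the loaded travel within the rounds is at most $L+O(Dn/r)$.

For a nonnegative vector $z$, let $F(z)$ be the optimal transportation cost with supply $z_j$ at each $b_j$ and demand $z_j$ at each $a_j$, ignoring types. By duality,
$$F(z)=\max_{\psi\ \text{1-Lipschitz}}\ \sum_jz_j\big(\psi(a_j)-\psi(b_j)\big).$$
Thus $F$ is positively homogeneous and $|F(z)-F(z')|\le\sqrt2D\|z-z'\|_1$. For $\mathbf n=(n_j)$, the matching that defines $E$ gives $F(\mathbf n)\le E+O(Dn/r+D)$.

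Let $z^u_j$ count the moves of subtype $j$ in round $u$. Among $1\le i\le n_j$, each value of $\lceil qi/n_j\rceil$ occurs $n_j/q$ times, up to an error below 1. Over all subtypes, exactly $X$ indices are unused. Hence $\sum_u\|z^u-\mathbf n/q\|_1\le\kappa q+X$, and (4) gives
$$\sum_uF(z^u)\le E+O\big(D(n/r+\Lambda+X)\big).$$

For round $u$, form a directed multigraph on the centers. It has an arc $a_j\to b_j$ for each move, the arcs of an integral solution for $F(z^u)$, and a closed tour of length $O(rD)$ through all centers. This graph is connected and balanced. Execute the moves in the order of an Euler tour.

The empty travel of the round, including the approach to its first object, is at most $F(z^u)+O(rD)$ plus $O(D/r)$ per move. Since $qr\le\kappa q\le2\Lambda$,
$$T=O\big(D(n/r+\Lambda+X)\big).$$
Lemma V.3 gives $X=O(\Lambda)$, or $X=O(h\Lambda)$ in polynomial time. Finally, $h=O(\log(2+1/\rho))$. ∎

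### D. Consequences for the Total Cost

**Corollary V.1.** *If $\theta\le1$, the optimal cost lies between $c_0$ and $\big(1+O(\rho+\sqrt{\theta\rho})\big)c_0$. A plan of cost at most $\big(1+O(\hat\rho+\sqrt{\theta\hat\rho})\big)c_0$ can be computed in polynomial time. For $m=O(n)$, the two relative errors are*
$$O\big((k/n)^{1/4}\big)\qquad\text{and}\qquad O\Big((k/n)^{1/4}\sqrt{\log(2+n/k)}\Big).$$

*Proof.* By (1), $c(\mathcal A)/c_0\le1+X/n+\theta T/(Dn)$. Theorem V.1 bounds this by $1+O(r\rho+\theta/r)$. Take $r=\max(1,\lceil\sqrt{\theta/\rho}\,\rceil)$, and argue in the same way with $\hat\rho$. ∎

**Remark 2.** The general bound needs no assumption on shape beyond connected interiors. For $\theta\le1$, the planner is asymptotically optimal whenever $k(n+m)=o(n^2)$.

**Corollary V.2.** *Fix $\theta\in(0,1]$. There are arbitrarily large instances with 13 types of congruent discs in which every plan with the minimum number of grasps costs $1+\Omega(\theta)$ times the optimum.*

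*Proof.* Theorem V.1 with $r=1$ shows that such a plan has $X=O(\sqrt n)$. Apply Theorem IV.1 with $k=13$ and a constant $r$ large enough to exclude its first alternative. Then $T=\Omega(Dn)$. Since $c_0=O(n(c_g+c_r))$, the plan costs $(1+\Omega(\theta))c_0$. By Corollary V.1, the optimum is $(1+o(1))c_0$. ∎

## VI. Conclusion

For sparse overlaps and at least 13 types, the worst-case exchange rate between grasps and travel is now known up to constant factors over the range of Theorem IV.1. When grasping dominates, it yields asymptotically optimal plans for $k=o(n)$. When also $k=\Theta(n^\delta)$ and the cost ratio is fixed and positive, it gives the exact order of the error with which the optimal cost can be estimated efficiently, unless P = NP.

Several gaps remain. The computed plans lose a square root of a logarithm in their error, because the optimal halving tree is obtained topologically. The lower bounds use discs that are small relative to the table, and they do not cover fewer than 13 types. In particular, the unlabeled trade-off may be better. Hardness of approximation is not established here for fixed $k$. The constants have not been optimized, and the planner has not been evaluated experimentally.

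## Appendix: Halving Trees of Total Load $O(\Lambda)$

The following Borsuk–Ulam theorem is proved in [14, Sec. 2.7]. The case $K=1$ is due to Guth [13].

**Theorem A.1.** *Let $\mathcal Y=\prod_{j=1}^h\mathbb S^{K2^{j-1}}$. For $1\le i\le K$ and $\omega\in\{0,1\}^h$, let $f_{i,\omega}:\mathcal Y\to\mathbb R$ be continuous. Suppose that negating the $j$-th component of the argument has the same effect as flipping the $j$-th bit of $\omega$. Then at some point of $\mathcal Y$, for every $i$, the value $f_{i,\omega}$ is independent of $\omega$.*

*Proof of the first claim of Lemma V.3.* Put $K=2\kappa$. Order the vertices so that every region is consecutive. Give the $i$-th vertex the interval $(i-1,i]$, called its *bead*.

A point $y$ of a sphere $\mathbb S^d$ cuts $(0,2n]$ into $d+1$ consecutive intervals of lengths $2ny_0^2,\dots,2ny_d^2$. Give each interval the bit 0 or 1 according to the sign of its coordinate. A point of $\mathcal Y$ thus labels almost every point of $(0,2n]$ with a string in $\{0,1\}^h$.

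Choose a uniformly random point in each bead, independently, and let $\tau(v)$ be the label of the point chosen for $v$. Let $\pi(v)$ be the longest common prefix of the labels $\tau(u)$ for $u\in I(v)$. For each color $c$, define
$$N_{c,\omega}=\mathbb E\,\#\{v\in V_c:\tau(v)=\omega\},\qquad A_{c,\omega}=\mathbb E\,\#\{v\in V_c:\pi(v)\text{ is a prefix of }\omega\}.$$
These are polynomials in the probabilities $\Pr[\tau(v)=\omega']$, which vary continuously on $\mathcal Y$. They have the required symmetry. At the point given by Theorem A.1, each equals its average over $\omega$:
$$N_{c,\omega}=2^{-h}|V_c|,\qquad A_{c,\omega}=A_c:=\mathbb E\sum_{v\in V_c}2^{-|\pi(v)|}.$$

If $|\pi(v)|=j-1<h$, a bead of $I(v)$ contains one of the $K2^{j-1}$ cuts made by the $j$-th sphere. By Lemma V.1(b), this happens for $O(2^{j/2}\Lambda)$ vertices. With (4),
$$\sum_cA_c\le\frac{2n}{q}+\sum_{j=1}^h2^{1-j}\,O(2^{j/2}\Lambda)=O(\Lambda).$$

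Call $v$ *split* if $\tau(v)$ is not almost surely constant. Its bead then contains a cut, so fewer than $Kq\le4\Lambda$ vertices are split. Their home is the root. The home of any other vertex $v$ is the longest common prefix of the labels of the unsplit vertices in $I(v)$.

For (H1), take adjacent unsplit vertices with $u\in I(v)$. Both homes are prefixes of $\tau(u)$. For (H2), a vertex whose home begins with a nonempty string $\sigma$ is unsplit, and its label begins with $\sigma$. The values $N_{c,\omega}$ allow at most $2^{-|\sigma|}|V_c|$ such vertices of color $c$.

For unsplit $v$, the string $\pi(v)$ is almost surely a prefix of the home of $v$. The load of color $c$ is therefore at most $A_c$ plus its number of split vertices. These bounds sum to $O(\Lambda)$. ∎
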